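\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[sort,compress]{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\yn}{y^{nat}}
\newcommand{\RG}{R_{G^*}}
\newcommand{\Rn}{R_{nat}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Ot}{\tilde{\mathcal{O}}}

\title{A Short Proof of the Regret Bound for\\ Adaptive Gradient Online Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the online control of a known, stable, partially observed linear system with adversarial convex costs. Muthirayan, Yuan and Khargonekar bounded the regret of a disturbance response controller whose step size adapts to the curvature of the costs, and deduced rates between $\log T$ and $\sqrt{T}$. Their proof splits the regret into five terms, passes through online convex optimization with memory, and imports five earlier results. We give a self-contained proof, for the same algorithm, that consists of one Lipschitz inequality used three times and one telescoping sum. The resulting bound has no burn-in term, has a smaller dependence on the memory length, and allows non-monotone regularization. We also specify the comparator class and correct constants in the printed statement.
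\end{abstract}

\section{Introduction}

A controller usually has to act before it knows the disturbances it will meet, and sometimes before it knows how it will be charged. Adaptive control treats uncertainty with stability and asymptotic performance as its goals \cite{ioannou}. Online control asks for a finite-time guarantee. The regret, which is the excess cost over $T$ steps relative to the best policy of a given class, should grow more slowly than $T$.

Regret of order $\sqrt{T}$ was obtained for the linear quadratic regulator by Abbasi-Yadkori and Szepesv\'ari \cite{abbasi}, and later by efficient algorithms \cite{cohen,mania}. Agarwal et al.\ \cite{agarwal} reached the same rate for adversarial convex costs by running gradient descent on a linear function of past disturbances. Agarwal, Hazan and Singh \cite{agarwallog} showed that strongly convex costs and stochastic noise permit polylogarithmic regret. Simchowitz, Singh and Hazan \cite{ssh} carried both results to partially observed systems with the Disturbance Response Controller (DRC).

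Muthirayan, Yuan and Khargonekar \cite{myk} filled in the range between these two rates. Their algorithm, DRC-AGD, combines the DRC with the adaptive step sizes of \cite{bhr}. Their main theorem \cite[Theorem 2]{myk} is proved by writing the regret as a burn-in loss, two truncation errors, a policy approximation error, and the regret of a learning problem with memory. The last term is handled by a separate theorem built on \cite[Theorem 3.1]{bhr}. The other terms and the Lipschitz constants come from Theorem 1 and Lemmas 5.2--5.4 of \cite{ssh}. In this work we ask: {\it can these separate estimates be replaced by a single one?}

\subsection{Our Contribution}

We show that they can. The cost of the algorithm, the cost of the comparator, and the truncated loss on which the algorithm descends are {\it values of one function at three input sequences}. The truncated loss fits this description because it is the exact cost, on the true system, of leaving the controller off until $h$ steps before the present. The function is Lipschitz in the input sequence by the triangle inequality (Lemma \ref{lem:lip}).

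This one inequality bounds the gradients, compares the algorithm with the truncated loss, and compares the truncated loss with the comparator. It holds from the first time step. The proof therefore needs no burn-in period, no loss function of $h+1$ controller parameters, and no regret theorem for learning with memory. What remains is the usual telescoping sum for gradient descent, which we write out. No result of the cited papers is used.

Read literally, \cite[Theorem 2]{myk} is false, because its comparator class is unrestricted and its Lipschitz constant lacks a factor. Two constants in its hypotheses also appear to be interchanged. We explain these points after Theorem \ref{thm:main}. The rates of \cite{myk} are unaffected, and we derive all of them.

\subsection{Other Related Work}

{\it Online Convex Optimization}: The telescoping argument goes back to Zinkevich \cite{zinkevich}, and the version used here is that of Bartlett, Hazan and Rakhlin \cite{bhr}. Charging the effect of past decisions to the movement of the iterates is the idea of Anava, Hazan and Mannor \cite{anava}; see also \cite{zhao}. We claim no novelty for either step.

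{\it Analyses Without Finite Memory}: The closest earlier simplification is by Kumar, Dean and Kleinberg \cite{kumar}. They regard the cost as a Lipschitz function of the whole history of decisions, and Lemma \ref{lem:lip} shares this viewpoint. They work with operators on a weighted Banach space of parameter histories, and obtain $\sqrt{T}$ regret for a regularized-leader algorithm under full observation. Xu \cite{xu} reduces online control to learning with switching costs for a different algorithm, which tracks counterfactual trajectories. Neither framework is aimed at DRC-AGD, whose update uses a truncated loss. We work with inputs rather than parameters, so that this truncation and the comparator are covered by the same inequality.

{\it Notation}: The symbol $\norm{\cdot}$ is the Euclidean or operator norm. For a matrix sequence $N=(N^{[s]})_{s\ge0}$, let $\norm{N}_1=\sum_s\norm{N^{[s]}}$ and $\norm{N}_F^2=\sum_s\norm{N^{[s]}}_F^2$. Convolution is written $(N*v)_t=\sum_{s\ge0}N^{[s]}v_{t-s}$. Input and output signals are zero at times $t\le0$. For scalars, $a_{1:t}=a_1+\dots+a_t$. A function $f$ is $H$-strongly convex if $f$ minus $H/2$ times the squared Euclidean norm is convex. The notation $\Ot$ hides powers of $\log T$ and constants independent of $T$.

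\section{Problem Preliminaries}

The system starts from $x_0=0$ and evolves as
\begin{equation}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+e_t,
\end{equation}
with input $u_t\in\mathbb{R}^{d_u}$ and output $y_t\in\mathbb{R}^{d_y}$. Put $G^{[0]}=0$ and $G^{[s]}=CA^{s-1}B$ for $s\ge1$. Then
\begin{equation}
y=\yn+G*u,\qquad \yn_t=e_t+\sum_{j=0}^{t-1}CA^{t-1-j}w_j.
\label{eq:io}
\end{equation}
The natural output $\yn$ does not depend on the inputs.

At time $t=1,\dots,T$ the controller $\mathcal{C}$ sees $y_t$ and chooses $u_t$. It then learns the function $l_t$ and pays $l_t(y_t,u_t)$. The sequence $l_1,\dots,l_T$ is arbitrary but fixed in advance, and expectations are over the noise.

A comparator $\pi\in\Pi$ is a linear dynamic controller
\[
s_{t+1}=A_\pi s_t+B_\pi y^\pi_t,\quad u^\pi_t=C_\pi s_t+D_\pi y^\pi_t,\quad s_1=0.
\]
The regret is
\begin{equation}
R_T(\mathcal{C})=\sum_{t=1}^T\E\, l_t(y_t,u_t)-\inf_{\pi\in\Pi}\sum_{t=1}^T\E\, l_t(y^\pi_t,u^\pi_t).
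\end{equation}

If $\Gamma_\pi$ is the impulse response of $\pi$, then $u^\pi=\Gamma_\pi*(\yn+G*u^\pi)$. Since $G^{[0]}=0$, the formal power series $I-\Gamma_\pi*G$ is invertible. Hence
\begin{equation}
u^\pi=Q_\pi*\yn,\qquad Q_\pi=(I-\Gamma_\pi*G)^{-1}*\Gamma_\pi.
\label{eq:youla}
\end{equation}
This is the Youla parametrization \cite{youla}, in the form used in \cite{ssh}.

\subsection{Assumptions}

\begin{assumption}
The matrices $A,B,C$ are known, and $A$ has spectral radius less than one.
\label{ass:stable}
\end{assumption}

\begin{assumption}
The pairs $(w_t,e_t)$ are i.i.d., bounded and of mean zero, with known distribution.
\label{ass:noise}
\end{assumption}

By these two assumptions we can fix $\Rn\ge1$ with $\norm{\yn_t}\le\Rn$ for all $t$. Independence and zero mean are needed only for the curvature estimate in Lemma \ref{lem:sc}.

\begin{assumption}
Each $l_t$ is convex, and for all output-input pairs $z,z'$,
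\[
|l_t(z)-l_t(z')|\le L\max\{\norm{z},\norm{z'},1\}\,\norm{z-z'}.
\]
\label{ass:lip}
\end{assumption}

These are the three assumptions of \cite{myk}. The next is left implicit there, and enters through the use of \cite[Theorem 1]{ssh}.

\begin{assumption}
The radius $R_M\ge1$ given to the algorithm satisfies $\norm{Q_\pi}_1\le R_M$ for every $\pi\in\Pi$.
\label{ass:comp}
\end{assumption}

\begin{definition}
The tails of the system and of the comparators are
\[
\psi(i)=\sum_{s\ge i}\norm{G^{[s]}},\qquad \psi_\Pi(i)=\sup_{\pi\in\Pi}\sum_{s\ge i}\norm{Q_\pi^{[s]}},
\]
and $\RG=1+\psi(1)$.
\end{definition}

In \cite{myk} the single function $\psi$ serves as the bound on both tails. We keep them apart.

\section{Online Control Algorithm}

We first recall DRC-AGD from \cite{myk}. We then state the Lipschitz inequality and the regret bounds.

\subsection{Online Disturbance Response Controller}

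A DRC applies the input $M*\yn$, where $M$ belongs to
\[
\cM=\{M=(M^{[s]})_{s=0}^{m-1}:\norm{M}_1\le R_M\}.
\]
Gradients and projections refer to $\norm{\cdot}_F$, which is the Euclidean norm of the vector called $P$ in \cite{myk}. Put $D=2\sqrt{\min\{d_u,d_y\}}\,R_M$. Each block has rank at most $\min\{d_u,d_y\}$, so $\norm{M}_F\le D/2$ on $\cM$. We also have
\begin{equation}
\norm{(N*\yn)_t}\le\Rn\norm{N}_1\le\sqrt{m}\,\Rn\norm{N}_F,
\label{eq:conv}
\end{equation}
where the first inequality holds for every $N$ and the second for $N$ of length $m$.

\begin{definition}
For a memory length $h\ge1$, the truncated loss is
\begin{multline*}
f_t(M)=\E\, l_t\Big(\yn_t+\sum_{s=1}^hG^{[s]}(M*\yn)_{t-s},\\ (M*\yn)_t\Big).
\end{multline*}
\label{def:f}
\end{definition}

This is the expected memory-less loss of \cite{myk}. It is convex, because the argument of $l_t$ is affine in $M$.

\subsection{Online Disturbance Response Controller: DRC-AGD}

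\subsubsection{Adaptive Gradient Online Learning for Control}

Algorithm \ref{alg} uses regularization weights $\lambda_t\ge0$ and curvature parameters $H_t\ge0$, with $H_1+\lambda_1>0$. Its step size is $1/S_t$, where
\[
S_t=H_{1:t}+\lambda_{1:t},\qquad S_0=0.
\]
Since $f_t$ is an expectation, the iterates $M_t$ are deterministic.

\begin{algorithm}[H]
\caption{DRC-AGD \cite{myk}}
\label{alg}
Start from any $M_1\in\cM$. For $t=1,\dots,T$:
\begin{enumerate}
\item Compute $\yn_t=y_t-(G*u)_t$.
\item Apply $u_t=(M_t*\yn)_t$ and receive $l_t$.
\item Take $g_t\in\partial f_t(M_t)+\lambda_tM_t$.
\item Set $M_{t+1}=\operatorname{Proj}_{\cM}(M_t-g_t/S_t)$.
\end{enumerate}
\end{algorithm}

\subsubsection{The Cost as a Function of the Input}

For a random input sequence $v$, let
\[
c_t(v)=\E\, l_t\big(\yn_t+(G*v)_t,\ v_t\big)
\]
be its expected cost at time $t$ on the true system. The algorithm pays $c_t(u)$ and the comparator pays $c_t(u^\pi)$. Moreover, Definition \ref{def:f} says exactly that
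\begin{equation}
f_t(M)=c_t(v^{t,M}),\quad
v^{t,M}_k=\begin{cases}(M*\yn)_k,&k\ge t-h,\\0,&k<t-h.\end{cases}
\label{eq:key}
\end{equation}
Call $v$ {\it admissible} if $\norm{v_k}\le R_M\Rn$ for all $k$. By \eqref{eq:youla} and \eqref{eq:conv}, the sequences $u$, $u^\pi$ and $v^{t,M}$ are admissible for $\pi\in\Pi$ and $M\in\cM$.

\begin{lemma}
{\it Let $\gamma_0=1$ and $\gamma_s=\norm{G^{[s]}}$ for $s\ge1$, so that $\sum_s\gamma_s=\RG$. For admissible $v$ and $v'$,
\[
|c_t(v)-c_t(v')|\le K\sum_{s\ge0}\gamma_s\,\E\norm{v_{t-s}-v'_{t-s}},
\]
where $K=LR_M\Rn\sqrt{1+\RG^2}$.}
\label{lem:lip}
\end{lemma}

The proof is in Appendix A.

\subsubsection{Main Results}

The next lemma converts curvature of $l_t$ into curvature of $f_t$. It is used for the rates, but not for the main theorem.

\begin{lemma}
{\it Suppose that $l_t$ is $H^l_t$-strongly convex and that the covariance of $(w_t,e_t)$ is at least $\operatorname{diag}(\sigma_w^2I,\sigma_e^2I)$. For $t\ge m$, the function $f_t$ is $\sigma^2H^l_t$-strongly convex, where}
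\[
\sigma^2=\sigma_e^2+\sigma_w^2\,\frac{\lambda_{\min}(CC^\top)}{(1+\norm{A})^2}.
\]
\label{lem:sc}
\end{lemma}

An estimate of this kind is due to \cite[Proposition 7.1]{ssh}. Appendix B gives a direct proof. The version in \cite[Lemma 2]{myk} has the denominator $(1+\norm{A}^2)^2$, which can be too small (Appendix E). It also omits the condition $t\ge m$, without which $f_t$ does not depend on $M^{[m-1]}$.

We now state the main theorem.

\begin{theorem}
{\it Let Assumptions \ref{ass:stable}--\ref{ass:comp} hold, let $m,h\ge1$, and let each $f_t$ be $H_t$-strongly convex. Then Algorithm \ref{alg} satisfies
\begin{multline}
R_T(\mathcal{C})\le \mathcal{E}_T+\frac12D^2\lambda_{1:T}\\
+\frac12\sum_{t=1}^T\frac{(G_f+\lambda_tD)(G_f+\lambda_tD+2hG_f)}{H_{1:t}+\lambda_{1:t}},
\label{eq:main}
\end{multline}
where $G_f=L\sqrt{m}\,R_M\RG^2\Rn^2$ and
\[
\mathcal{E}_T=\sqrt2\,LTR_M\RG\Rn^2\big(2R_M\psi(h+1)+\RG\psi_\Pi(m)\big).
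\]
In particular:
\begin{enumerate}
\item[(a)] if $\psi_\Pi(m)\le R_M/T$ and $\psi(h)\le\RG/T$, then
\[\mathcal{E}_T\le6LR_M^2\RG^2\Rn^2;\]
\item[(b)] if $\psi_\Pi(m)\le\RG/T$ and $\psi(h)\le R_M/T$, then
\[\mathcal{E}_T\le\sqrt2\,LR_M\RG\Rn^2(2R_M^2+\RG^2).\]
\end{enumerate}
If $f_t$ is $H_t$-strongly convex only for $t\ge m$, then \eqref{eq:main} holds with $\frac12D^2\sum_{t<m}H_t$ added.}
\label{thm:main}
\end{theorem}

The proof is in Appendix C. Let $M^*$ consist of the first $m$ blocks of $Q_\pi$. We follow the chain
\[
c_t(u)\ \to\ f_t(M_t)\ \to\ f_t(M^*)\ \to\ c_t(u^\pi).
\]
By \eqref{eq:key}, the first and last links are instances of Lemma \ref{lem:lip}. The middle link telescopes.

Theorem \ref{thm:main} improves on \cite[Theorem 2]{myk} in three ways. The burn-in term $4(m+h)R_M^2\RG^2\Rn^2$ is absent, the factor $h^{3/2}$ becomes $h$, and the weights $\lambda_t$ need not be non-increasing, as the proof in \cite{myk} requires. It also departs from the printed statement at three points.

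{\it The comparator class.} No restriction on $\Pi$ is printed in \cite{myk}. Without one the regret can be linear in $T$ (Appendix E), which is why we state Assumption \ref{ass:comp} and keep track of $\psi_\Pi$.

{\it The constant $G_f$.} The printed value has $\RG$ where we have $\RG^2$. Appendix E shows that the printed bound fails with that value, and that no power of $\RG$ below the second can work.

{\it The conditions on $m$ and $h$.} The printed theorem pairs the hypothesis of (b) with the constant of (a). The truncation and approximation bounds displayed in the proof in \cite{myk} add up to exactly $\sqrt2\,\mathcal{E}_T$. They give the printed constant under the hypothesis of (a), and $\sqrt2$ times our constant under that of (b). We read this as an interchange of $R_M$ and $\RG$, and cover both hypotheses. We do not claim the constant of (a) under the hypothesis of (b). Either way $\mathcal{E}_T$ is bounded independently of $T$.

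The four rates of \cite[Corollary 1]{myk} now follow, with the parameter choices made there.

\begin{corollary}
{\it Let Assumptions \ref{ass:stable}--\ref{ass:comp} hold, and let $m,h=\mathcal{O}(\log T)$ satisfy the hypothesis of (a) or (b). Let $l_t$ be $H^l_t$-strongly convex with $H^l_t\ge0$. Take $H_t=\sigma^2H^l_t$ for all $t$, and $\lambda_t=0$ for $t\ge2$. In cases 2 and 3 assume $\sigma>0$.
\begin{enumerate}
\item For arbitrary convex losses, $\lambda_1=\Theta(\sqrt T)$ gives $R_T\le\Ot(\sqrt T)$.
\item If $H^l_t\ge H>0$, then $\lambda_1=0$ gives $R_T\le\Ot(\log T)$.
\item If $H^l_t=Ht^{-\alpha}$ with $H>0$ and $0<\alpha\le1/2$, then any $\lambda_1=\mathcal{O}(T^\alpha)$ gives $R_T\le\Ot(T^\alpha)$.
\item If $H^l_t=Ht^{-\alpha}$ with $\alpha>1/2$, then $\lambda_1=\Theta(\sqrt T)$ gives $R_T\le\Ot(\sqrt T)$.
\end{enumerate}}
\label{cor}
\end{corollary}

The proof is in Appendix D. Since $\psi$ decays geometrically, logarithmic $m$ and $h$ are available whenever $\psi_\Pi$ does too. Case 3 uses only $H^l_{1:t}\ge Ht^{1-\alpha}$. It allows $\lambda_1=0$, so $\alpha$ need not be known.

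\section{Conclusion}

We gave a self-contained proof of the regret bound for DRC-AGD and of its intermediate rates. Once the truncated loss is written as the true cost of an input that is switched on late, the gradient bound, the effect of memory, the truncation errors and the approximation of the comparator all follow from one Lipschitz inequality. The rest is the standard analysis of gradient descent.

\section*{Appendix A: Proof of Lemma \ref{lem:lip}}

An admissible input produces outputs of norm at most $\Rn+\psi(1)R_M\Rn\le\RG R_M\Rn$. So the output-input pairs $z,z'$ that $v,v'$ produce at time $t$ satisfy $L\max\{\norm{z},\norm{z'},1\}\le K$. The natural output cancels in their difference, which gives $\norm{z-z'}\le\sum_{s\ge0}\gamma_s\norm{v_{t-s}-v'_{t-s}}$. Apply Assumption \ref{ass:lip} and take expectations. $\blacksquare$

\section*{Appendix B: Proof of Lemma \ref{lem:sc}}

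The function $l_t(y,u)-\frac12H^l_t\norm{u}^2$ is convex, and hence so is $f_t(M)-\frac12H^l_t\,\E\norm{(M*\yn)_t}^2$. It is enough to show that the quadratic form $\E\norm{(M*\yn)_t}^2$ is at least $\sigma^2\norm{M}_F^2$.

Let $0\le k<m\le t$. By \eqref{eq:io}, the coefficient of $e_{t-k}$ in $(M*\yn)_t$ is $M^{[k]}$, and that of $w_{t-1-k}$ is $W^{[k]}=\sum_{s\le k}M^{[s]}CA^{k-s}$. Put $W=(W^{[k]})_{k=0}^{m-1}$. Noises at different times are uncorrelated, so
\[
\E\norm{(M*\yn)_t}^2\ge\sigma_e^2\norm{M}_F^2+\sigma_w^2\norm{W}_F^2.
\]
With $W^{[-1]}=0$ we have $M^{[k]}C=W^{[k]}-W^{[k-1]}A$. Therefore
\[
\sqrt{\lambda_{\min}(CC^\top)}\,\norm{M}_F\le(1+\norm{A})\norm{W}_F,
\]
and the claim follows. $\blacksquare$

\section*{Appendix C: Proof of Theorem \ref{thm:main}}

Fix $\pi\in\Pi$ and let $M^*=(Q_\pi^{[s]})_{s=0}^{m-1}\in\cM$. Put
\[
\kappa=K\sqrt m\,\Rn,\qquad \varepsilon=KR_M\Rn\psi(h+1).
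\]
In Lemma \ref{lem:lip}, if one of the two inputs vanishes before time $t-h$, then the lags $s>h$ contribute at most $\varepsilon$.

{\it Step 1: three uses of Lemma \ref{lem:lip}.} First compare $v^{t,M}$ with $v^{t,M'}$. By \eqref{eq:conv} and \eqref{eq:key}, $f_t$ is $\kappa\RG$-Lipschitz on $\cM$. The same argument applies with any larger radius in place of $R_M$. Letting that radius decrease to $R_M$ bounds the subgradients on the boundary of $\cM$ as well. Thus
\begin{equation}
\norm{g_t}_F\le\kappa\RG+\lambda_tD.
\label{eq:grad}
\end{equation}

Next compare $v^{t,M^*}$ with $u^\pi=Q_\pi*\yn$. At lags $s\le h$ they differ by at most $\Rn\psi_\Pi(m)$, so
\begin{equation}
f_t(M^*)-c_t(u^\pi)\le\varepsilon+K\RG\Rn\psi_\Pi(m).
\label{eq:comp}
\end{equation}

Finally compare $u$ with $v^{t,M_t}$, setting $M_k=M_1$ for $k\le0$. At a lag $s\le h$ they differ by $((M_{t-s}-M_t)*\yn)_{t-s}$, so
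\[
c_t(u)-f_t(M_t)\le\varepsilon+\kappa\sum_{s=1}^h\gamma_s\norm{M_t-M_{t-s}}_F.
\]
Projection is non-expansive, so $\norm{M_{k+1}-M_k}_F\le\norm{g_k}_F/S_k$. For fixed $s\le h$, each such increment occurs in at most $h$ of the differences $M_t-M_{t-s}$. Hence
\begin{equation}
\sum_{t=1}^T\big(c_t(u)-f_t(M_t)\big)\le T\varepsilon+h\kappa\psi(1)\sum_{t=1}^T\frac{\norm{g_t}_F}{S_t}.
\label{eq:alg}
\end{equation}

{\it Step 2: the telescoping sum.} Let $r_t=\norm{M_t-M^*}_F$. The function $f_t+\frac12\lambda_t\norm{\cdot}_F^2$ is $(S_t-S_{t-1})$-strongly convex and has subgradient $g_t$ at $M_t$. Since $\norm{M^*}_F\le D$,
\begin{multline}
f_t(M_t)-f_t(M^*)\le\tfrac12\lambda_tD^2+\langle g_t,M_t-M^*\rangle\\-\tfrac12(S_t-S_{t-1})r_t^2.
\label{eq:sc}
\end{multline}
Expanding $r_{t+1}^2\le\norm{M_t-M^*-g_t/S_t}_F^2$ gives
\[
\langle g_t,M_t-M^*\rangle\le\tfrac12S_t(r_t^2-r_{t+1}^2)+\frac{\norm{g_t}_F^2}{2S_t}.
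\]
The terms in $r$ combine to $\frac12(S_{t-1}r_t^2-S_tr_{t+1}^2)$. Their sum over $t$ is at most zero, because $S_0=0$. Therefore
\begin{equation}
\sum_{t=1}^T\big(f_t(M_t)-f_t(M^*)\big)\le\frac12D^2\lambda_{1:T}+\sum_{t=1}^T\frac{\norm{g_t}_F^2}{2S_t}.
\label{eq:ogd}
\end{equation}
Sum \eqref{eq:comp} over $t$, add \eqref{eq:alg} and \eqref{eq:ogd}, and use $K\le\sqrt2\,LR_M\RG\Rn$. The result is
\begin{multline}
\sum_{t=1}^T\big(c_t(u)-c_t(u^\pi)\big)\le\mathcal{E}_T+\frac12D^2\lambda_{1:T}\\
+\sum_{t=1}^T\frac{\norm{g_t}_F\big(\norm{g_t}_F+2h\kappa\psi(1)\big)}{2S_t}.
\label{eq:sum}
\end{multline}

{\it Step 3: the constants.} It remains to express the last numerator through $G_f$. Put $\delta=1/\RG$ and $\theta=\sqrt{1+\delta^2}$. Then $\kappa\RG=\theta G_f$ and $\kappa\psi(1)=\theta(1-\delta)G_f$. By \eqref{eq:grad}, with $a=\lambda_tD$, the numerator is at most
\[
\theta^2\big(1+2h(1-\delta)\big)G_f^2+2\theta\big(1+h(1-\delta)\big)aG_f+a^2.
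\]
We have $\theta\le\theta^2$, and for $n\ge1$,
\begin{align*}
1+n-\theta^2\big(1+n(1-\delta)\big)&=\delta\big(n(1-\delta+\delta^2)-\delta\big)\\
&\ge\delta(1-\delta)^2\ge0.
\end{align*}
Taking $n=2h$ and $n=h$ bounds the numerator by
\[
(1+2h)G_f^2+2(1+h)aG_f+a^2=(G_f+a)(G_f+a+2hG_f).
\]
As $\pi$ was arbitrary, \eqref{eq:sum} gives \eqref{eq:main}. Statements (a) and (b) follow by substitution, using $\psi(h+1)\le\psi(h)$ and $3\sqrt2\le6$.

If $f_t$ is merely convex for $t<m$, then in those rounds \eqref{eq:sc} holds with $\frac12H_tr_t^2\le\frac12H_tD^2$ added, and nothing else changes. $\blacksquare$

\section*{Appendix D: Proof of Corollary \ref{cor}}

By Lemma \ref{lem:sc}, the last sentence of Theorem \ref{thm:main} applies. Assumption \ref{ass:lip} gives $l_t(z)\le l_t(0)+L\norm{z}^2$ for $\norm{z}\ge1$, which forces $H^l_t\le2L$. So the added term is $\mathcal{O}(m)$.

The numerator in \eqref{eq:main} is at most $6h(G_f^2+\lambda_t^2D^2)$. Since $\lambda_t\le S_t$ and $G_f^2=\mathcal{O}(m)$, we obtain
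\[
R_T\le\Ot\Big(1+\lambda_1+\sum_{t=1}^T\frac1{S_t}\Big).
\]

{\it Cases 1 and 4}: Here $S_t\ge\lambda_1=\Theta(\sqrt T)$, so the sum is $\mathcal{O}(\sqrt T)$.

{\it Cases 2 and 3}: Here $S_t\ge\sigma^2Ht^{1-\alpha}$, with $\alpha=0$ in case 2. The sum $\sum_{t\le T}t^{\alpha-1}$ is at most $1+\log T$ for $\alpha=0$, and at most $T^\alpha/\alpha$ for $0<\alpha\le1/2$. $\blacksquare$

\section*{Appendix E: Counterexamples to the Printed Statements}

These examples justify the corrections and play no part in the proofs. In all three, $d_y=1$, the state is scalar, and $C=L=1$. In the first two, $A=0$, $w_t=0$, the $e_t$ are independent uniform signs, $R_M=\Rn=1$ and $m=h=2$. Thus $\psi(m)=\psi(h)=0$.

{\it The comparator class.} Take $B=0$ and $l_t(y,u)=(u-2y)^2/10$. The controller $u=2y$ pays nothing. The algorithm has $|u_t|\le1$ and $|y_t|=1$, so it pays at least $T/10$. With $H_t=0$, $\lambda_1=\sqrt T$ and $\lambda_t=0$ afterwards, the printed bound is $\mathcal{O}(\sqrt T)$.

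{\it The constant $G_f$.} Take $d_u=2$ and $B=(b,0)$ with $b>0$, so that $\RG=1+b$. Let $\Pi$ contain only the zero controller. Let $l_1=(y-u^{(1)})^2/4$, where $u^{(1)}$ is the first input, and let $l_t=y^2/2$ for $t\ge2$. The second input has no effect, so $H_t=0$. Choose $M_1=0$, $\lambda_1=b^2/3$ and $\lambda_t=0$ afterwards.

Only the first entry $p_t$ of $M_t^{[0]}$ ever moves. The first update makes $p_2>0$. For $t\ge2$ the derivative of $f_t$ in this entry is $b^2p_t$, so $p_{t+1}$ is $-2p_t$ clipped to $[-1,1]$. Thus $|p_t|=1$ after a number of steps independent of $T$. Since $y_{t+1}=e_{t+1}+bp_te_t$, we get $R_T/T\to b^2/2$.

The bound of \cite[Theorem 2]{myk}, divided by $T$, tends to
\[
\frac{3(1+4\sqrt2)\,G_f^2}{2b^2}<\frac{10\,G_f^2}{b^2}.
\]
It can therefore hold only if $G_f\ge b^2/\sqrt{20}$. The printed value $G_f=\sqrt2\,(1+b)$ violates this at $b=10$.

{\it The curvature constant.} Take $A=1/4$, $B=0$, $e_t=0$, independent uniform signs $w_t$, $m=2$ and $l_t=(y^2+u^2)/2$. The second derivative of $f_t$ in the direction $(1,-1)/\sqrt2$ is $\frac12\E(\yn_t-\yn_{t-1})^2$, which tends to $1/(1+A)=4/5$. The constant printed in \cite[Lemma 2]{myk} is $(16/17)^2>4/5$.

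\end{document}
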